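\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Tight bounds on storage capacity for softmax associative memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A modern Hopfield network, or attention head, recalls a stored pattern by giving it most of a softmax distribution. Its capacity is exponential in the dimension $d$. The exponent is known for random patterns, but not for optimized ones. We determine the optimal capacity for recall in one step. At inverse temperature $\lambda d$, with random cues that have overlap $m$ with their patterns, it is $\Theta(e^{d(\lambda m-\psi(\lambda))})$ for $\lambda<m/(1-m^2)$, where $\psi$ is explicit, and $\Theta(\sqrt d\,(1-m^2)^{-d/2})$ for $\lambda>m/(1-m^2)$. The upper bounds allow any patterns, any keys of bounded norm, any biases and any number of memory slots. Optimizing all of these gains only a constant factor over random patterns. The proof rests on an exact formula for the worst-case Shtarkov sum of a bounded exponential family.
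\end{abstract}

\section{Introduction}

An associative memory holds a collection of patterns and returns one of them when it is shown a corrupted copy, called a {\em cue}. Its {\em capacity} is the number of patterns for which this works. One can ask for the capacity of a fixed storage rule on random patterns, or for the best capacity that the architecture allows. For the classical Hopfield network~\cite{Hopfield82} the two answers differ. The Hebb rule stores about $0.14$ patterns per neuron~\cite{AGS85}, and optimal couplings store two~\cite{Gardner88}.

Dense associative memories~\cite{Krotov16,Demircigil17} store many more. We study the continuous version of Ramsauer et al.~\cite{Ramsauer21}, whose update is the softmax attention of a transformer. They proved that exponentially many random patterns can be recalled in one update. Lucibello and M\'ezard~\cite{LM24} used the random energy model to compute the exponent for a typical random pattern, together with its dependence on the temperature and on the noise in the cue.

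In a trained network, however, nothing is random. Patterns and keys are learned, and feature maps have been trained specifically to increase capacity~\cite{Wu24}. Hu, Wu and Liu~\cite{Hu24} therefore asked for the {\em optimal} capacity. They work with a condition on the smallest separation between patterns, under which the best arrangement is an optimal spherical code. This gives exponential growth in the dimension. It does not give the exponent, since the condition is only sufficient for recall and the rate of optimal spherical codes is unknown.

The closest upper bounds come from work on compressing attention. When the logits are bounded by $\beta$, attention can be approximated in space about $e^{\beta}$, and this is needed when the dimension is much larger than $\beta$~\cite{LAK26,Chen26}. In fixed dimension $d$, Sui et al.~\cite{Sui26} bound the approximate rank of attention by the sharp power $d/2$ of the logit scale, with an unspecified constant that depends on $d$. Exponential capacity occurs between these regimes, when $\beta$ is proportional to $d$. Neither bound identifies the exponent there, and neither accounts for noise.

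In this paper we find the optimal capacity at $\beta=\lambda d$ for every $\lambda$ and every noise level. The bounds match up to a constant factor, except at one critical temperature, where they differ by $O(\sqrt d)$. The exponent turns out to be the one that Lucibello and M\'ezard obtain for a typical random pattern on the sphere. Our main contribution is the converse: no choice of patterns, keys, biases or additional memory slots improves on it. We also find the optimal exponent for the number of patterns that have their own fixed points, and the capacity against worst-case cues at high temperature.

Section~\ref{choice} explains the approach, and Section~\ref{notation} fixes the model. Section~\ref{sampling} contains the bounds that follow from uniform sampling. The converse and the capacity theorems are in Section~\ref{bounds}.

\section{Recall as Stochastic Choice}
\label{choice}

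A softmax memory can be viewed as an agent that sees a cue and picks a slot at random. Each pattern induces a {\em policy}, the distribution of the slot picked in response to its cues. Suppose that a single sampling distribution dominates all these policies, with likelihood ratio at most $\eta$. A pattern that is recalled reliably then owns a set of slots of sampling probability about $1/\eta$ or more. So there is room for only about $\eta$ patterns.

Peshkin and Mukherjee~\cite{PM01} posed the problem of minimizing this ratio over sampling policies, and bounded it through the minimax regret under logarithmic loss. The exact minimum is the sum of Shtarkov~\cite{Shtarkov87}. Its use as a limit on guessing is standard in information theory; see, e.g.,~\cite{Issa20}.

The difficulty is to bound this sum sharply for {\em every} memory, since the softmax normalizer is then unknown. We compare two cues in both directions, so that their normalizers cancel. What remains is a Gaussian energy, which is easy to bound. Noise needs a second step. From a memory that tolerates noisy cues we build a larger memory, at a lower temperature, that recalls the noise as well as the pattern. The noiseless bound for the larger memory is sharp for the original one.

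\section{Background and Notation}
\label{notation}

\paragraph{Memory}
Let $d\ge4$ and $\beta>0$. A {\em memory} at inverse temperature $\beta$ is a finite set of slots. Slot $j$ has a key $k_j\in\mathbb{R}^d$ with $|k_j|\le\beta$, and a weight $w_j>0$ whose logarithm is its bias. Given $q\in\mathbb{R}^d$, the memory forms the distribution
$$
p_q(j)=\frac{w_je^{\ip{q}{k_j}}}{Z(q)}\;,\qquad Z(q)=\sum_j w_je^{\ip{q}{k_j}}\;.
$$
If the slots carry values $v_j$, the output is $\sum_jp_q(j)v_j$. Patterns are unit vectors. The {\em Hopfield network} on patterns $\xi_1,\ldots,\xi_N$ has one slot per pattern, with $k_i=\beta\xi_i$, $w_i=1$ and $v_i=\xi_i$. The common scaling with patterns of length $\sqrt d$ and inverse temperature $\lambda$ corresponds to $\beta=\lambda d$.

\paragraph{Cue}
Fix an overlap $m=\cos\theta\in(0,1]$, with $0\le\theta<\pi/2$. A cue for the pattern $\xi$ is
$$
q=m\xi+\sqrt{1-m^2}\,u\;,
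$$
where $u$ is a uniformly random unit vector orthogonal to $\xi$. The policy of $\xi$ is $P_\xi(j)=\E\,p_q(j)$.

\paragraph{Capacity}
Fix $\delta\in(0,1)$. A memory {\em stores} $\xi_1,\ldots,\xi_N$ if there are disjoint sets of slots $J_1,\ldots,J_N$ with $P_{\xi_i}(J_i)\ge1-\delta$ for every $i$. The capacity $N^*$ is the largest such $N$ over all patterns and all memories at inverse temperature $\beta$. The number of slots is unrestricted.

\begin{remark}
This definition covers accurate reconstruction of separated patterns. Suppose that $|v_j|\le1$, that the patterns are at distance at least $2r$ from one another, and that the output is at expected distance at most $\delta r^2/2$ from the cued pattern. Since $|v_j-\xi_i|^2\le2\ip{\xi_i-v_j}{\xi_i}$, we have $\sum_jP_{\xi_i}(j)|v_j-\xi_i|^2\le\delta r^2$. By Markov's inequality the patterns are stored, with $J_i=\{j:|v_j-\xi_i|<r\}$. Conversely, if they are stored, then the values $v_j=\xi_i$ on $J_i$, and zero elsewhere, give expected error at most $2\delta$.
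\end{remark}

\paragraph{Spheres}
The angle between a fixed unit vector of $\mathbb{R}^d$ and a uniformly random one has density $\kappa_d\sin^{d-2}\phi$, where $\kappa_d=\Theta(\sqrt d)$. Its cosine has density $\kappa_d(1-s^2)^{(d-3)/2}$. For $n\ge1$ and $x\ge0$ define
$$
\Psi_n(x)=\max_{0\le t<1}\left\{xt+\frac n2\log(1-t^2)\right\}\;.
$$
The maximizer $t_n(x)$ is the solution of $x=nt/(1-t^2)$. It increases with $x$, and $\Psi_n'=t_n$. We have $\Psi_d(\lambda d)=d\psi(\lambda)$, where
$$
\psi(\lambda)=\Psi_1(\lambda)=\frac12\left(\sqrt{1+4\lambda^2}-1-\log\frac{1+\sqrt{1+4\lambda^2}}2\right).
$$
Part (a) of the next lemma is an integrated form of a known bound on ratios of Bessel functions~\cite{Amos74}.

\begin{lemma}
\label{sphere}
(a) If $u$ is a uniform unit vector in $\mathbb{R}^{n+1}$, then $\E\,e^{\ip{y}{u}}\le e^{\Psi_n(|y|)}$.

(b) The function $y\mapsto\Psi_n(\sqrt y)$ is increasing and concave on $[0,\infty)$, with derivative $(1-t_n(\sqrt y)^2)/(2n)$.

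(c) For fixed $\lambda$ and $l\ge0$, $\Psi_{d-l}(\lambda d)=d\psi(\lambda)+O(1)$ as $d\to\infty$.
\end{lemma}
\begin{proof}
Write $\E\,e^{\ip{y}{u}}=Y(|y|)$. This function of $y$ equals its own Laplacian, so $Y''+nY'/x=Y$. The ratio $h=Y'/Y$ is nonnegative, and $h'\ge0$ because $h'$ is a variance. Hence $h^2+nh/x=1-h'\le1$. Equality in $t^2+nt/x\le1$ defines $t_n(x)$, so $h\le t_n$. Integrating from zero gives (a).

The derivative in (b) is $t_n(x)/(2x)=(1-t_n(x)^2)/(2n)$ at $x=\sqrt y$. It is positive and decreasing.

For (c), put $t=t_{d-l}(\lambda d)$. The definition gives
$$
\Psi_d(\lambda d)\le\Psi_{d-l}(\lambda d)\le\Psi_d(\lambda d)-\frac l2\log(1-t^2)\;,
$$
and $t\to t_1(\lambda)<1$. \qed
\end{proof}

\section{Sampling}
\label{sampling}

The arguments in this section are standard in channel coding. We give them with the precision needed for bounds that match up to a constant.

\paragraph{Random patterns}
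The lower bound is random coding for a stochastic decoder~\cite{Scarlett15}, followed by removal of the worst patterns. It is a finite-dimensional form of the calculation in~\cite{LM24}.

\begin{lemma}
\label{random}
Let $s$ be a coordinate of a uniform unit vector in $\mathbb{R}^d$, and define $M$ by $1/M=\E\min\{1,e^{\beta(s-m)}\}$. Some Hopfield network stores $\lfloor\delta M/4\rfloor$ patterns. Moreover,
\begin{equation}
\label{Mhot}
M\ge e^{\beta m-\Psi_{d-1}(\beta)}\;.
\end{equation}
If $m<1$ and $\beta>\beta_0=(d-3)m/(1-m^2)$, then also
\begin{equation}
\label{Mcold}
M\ge\frac{\beta_0(1-\beta_0/\beta)}{\kappa_d}\,(1-m^2)^{-(d-3)/2}\;.
\end{equation}
\end{lemma}
\begin{proof}
Let $N=\lfloor\delta M/4\rfloor$ and draw $2N$ independent uniform patterns. For a cue $q$ of $\xi_i$,
$$
1-p_q(i)\le\sum_{l\ne i}\min\left\{1,e^{\beta(\ip{q}{\xi_l}-m)}\right\}.
$$
The cue is a unit vector independent of the other patterns, so the right side has expectation at most $2N/M\le\delta/2$. For some draw, therefore, the average of $1-P_{\xi_i}(i)$ is at most $\delta/2$. At least $N$ patterns then have $P_{\xi_i}(i)\ge1-\delta$. Deleting the other slots only increases these probabilities.

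Inequality~(\ref{Mhot}) follows from Lemma~\ref{sphere}(a). For~(\ref{Mcold}), concavity of $\log(1-s^2)$ gives
$$
(1-s^2)^{(d-3)/2}\le(1-m^2)^{(d-3)/2}e^{-\beta_0(s-m)}\;.
$$
The integral of $\min\{1,e^{\beta(s-m)}\}e^{-\beta_0(s-m)}$ over the real line is $1/\beta_0+1/(\beta-\beta_0)$, which gives the claim. \qed
\end{proof}

\paragraph{Optimal sampling policy}
For a given memory, the smallest likelihood ratio that a distribution $Q$ on the slots can guarantee is~\cite{Shtarkov87,PM01}
\begin{equation}
\label{eta}
\eta=\min_Q\max_{\xi,j}\frac{P_\xi(j)}{Q(j)}=\sum_j\max_\xi P_\xi(j)\;,
\end{equation}
where $\xi$ ranges over all unit vectors. Indeed, summing $\max_\xi P_\xi(j)\le\eta Q(j)$ over $j$ gives one inequality, and taking $Q(j)$ proportional to $\max_\xi P_\xi(j)$ gives the other.

\begin{lemma}
\label{count}
For any patterns and any disjoint sets of slots, $\sum_iP_{\xi_i}(J_i)\le\eta$. In particular, a memory stores at most $\eta/(1-\delta)$ patterns.
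\end{lemma}
\begin{proof}
For the optimal $Q$, the sum is at most $\eta\sum_iQ(J_i)\le\eta$. \qed
\end{proof}

\paragraph{Uniform cues}
The simplest sampling policy presents a uniformly random cue. It yields a version of Shannon's volume bound~\cite{Shannon59}.

\begin{lemma}
\label{uniform}
If $m<1$ and $\beta m\ge1/4$, then every memory satisfies
$$
\eta\le\frac{2e\beta}{\kappa_d}\,(1-m^2)^{-(d-2)/2}\;.
$$
\end{lemma}
\begin{proof}
Let $Q(j)$ be the average of $p_q(j)$ over the unit sphere. Fix $\xi$ and write $q_\phi=\xi\cos\phi+u\sin\phi$, with $u$ as in the definition of a cue. Then
$$
Q(j)=\kappa_d\int_0^\pi\E\,p_{q_\phi}(j)\,\sin^{d-2}\phi\;d\phi\;.
$$
Restrict the integral to $\theta\le\phi\le\theta+1/(2\beta)$. There $\sin\phi\ge\sin\theta$, because $1/(2\beta)\le2m\le\pi-2\theta$. The gradient of $\log p_q(j)$ in $q$ has norm at most $2\beta$, so also $p_{q_\phi}(j)\ge p_{q_\theta}(j)/e$. Thus $Q(j)\ge\kappa_d\,P_\xi(j)\sin^{d-2}\theta/(2e\beta)$. \qed
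\end{proof}

The exponent in this bound does not depend on the temperature, and it is sharp only when the temperature is low. The remaining case is the subject of the next section.

\section{Construction and Bounds}
\label{bounds}

Table~\ref{procedure} summarizes the construction of Lemma~\ref{random}. We now show that no memory does substantially better.

\begin{table}[ht]
\caption{A memory of optimal order}
\label{procedure}
\rule{\textwidth}{1pt}
\begin{tabbing}
\quad\=\quad\=\kill
\>{\bf Storage stage:}\\
\>\>Draw $2N$ independent uniform unit vectors $\xi_i$;\\
\>\>Give each a slot with key $\beta\xi_i$, weight $1$ and value $\xi_i$;\\
\>\>Keep the $N$ slots with the largest $P_{\xi_i}(i)$.\\
\>{\bf Recall stage:}\\
\>\>Input: a cue $q$;\\
\>\>Output: $\sum_ip_q(i)\xi_i$.
\end{tabbing}
\rule{\textwidth}{1pt}
\end{table}

\subsection{Bounding the Likelihood Ratio}

We first let every slot be cued without noise, by any vector in the unit ball. We allow a continuum of slots, since the treatment of noise will need it. Define the minimal Gaussian energy
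$$
{\cal E}(d,\beta)=\inf_\sigma\iint e^{-\beta|x-x'|^2/2}\,\sigma(dx)\,\sigma(dx')\;,
$$
where $\sigma$ ranges over probability measures on the unit ball of $\mathbb{R}^d$.

\begin{theorem}
\label{exact}
Let $\mu$ be a finite nonzero measure on a space $\Omega$. Let $\omega\mapsto k_\omega$ and $\omega\mapsto q_\omega$ be measurable maps into $\mathbb{R}^d$ with $|k_\omega|\le\beta$ and $|q_\omega|\le1$. Put $Z(q)=\int e^{\ip{q}{k_\omega}}\mu(d\omega)$. Then for every $t\in[0,1)$,
\begin{equation}
\label{shtarkov}
\int\frac{e^{\ip{q_\omega}{k_\omega}}}{Z(q_\omega)}\,\mu(d\omega)\;\le\;\frac1{{\cal E}(d,\beta)}\;\le\;\frac{e^{(1-t)\beta}}{(1-t^2)^{d/2}}\;.
\end{equation}
The supremum of the left side over all choices with $\Omega$ finite is exactly $1/{\cal E}(d,\beta)$.
\end{theorem}
\begin{proof}
Let $\nu(d\omega)=e^{\ip{q_\omega}{k_\omega}}\mu(d\omega)/Z(q_\omega)$, and let $R$ be its total mass, which is the left side of~(\ref{shtarkov}). Write $q,k$ for the vectors at $\omega$, and $q',k'$ for those at $\omega'$. The likelihood ratio of the cues $q$ and $q'$ at the slot $\omega'$ is
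$$
L(\omega,\omega')=e^{\ip{q-q'}{k'}}\,\frac{Z(q')}{Z(q)}\;.
$$
For every $\omega$ we have $\int L(\omega,\omega')\,\nu(d\omega')=1$. Integrate this identity against $\nu(d\omega)$, symmetrize, and apply the inequality of arithmetic and geometric means:
$$
R=\iint\frac{L(\omega,\omega')+L(\omega',\omega)}2\,d\nu\,d\nu\;\ge\;\iint e^{-\ip{q-q'}{k-k'}/2}\,d\nu\,d\nu\;.
$$
The normalizers have cancelled. The midpoint $x=(q+k/\beta)/2$ lies in the unit ball. Since $\ip{a}{b}\le|a+b|^2/4$ for all $a,b$, we have $\ip{q-q'}{k-k'}\le\beta|x-x'|^2$. Hence $R\ge R^2{\cal E}(d,\beta)$, which is the first inequality.

For the second, fix $\sigma$ and put $f(z)=\int e^{-\beta|z-x|^2}\sigma(dx)$. The energy of $\sigma$ equals $(2\beta/\pi)^{d/2}\int f^2$. For $s>0$ let $g(z)=e^{-\beta s|z|^2}$. Gaussian integration and $|x|\le1$ give
$$
\int fg\ge\left(\frac{\pi}{\beta(1+s)}\right)^{d/2}e^{-\beta s/(1+s)}\;,\qquad\int g^2=\left(\frac\pi{2\beta s}\right)^{d/2}.
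$$
By the Cauchy--Schwarz inequality the energy is at least
$$
\left(\frac{4s}{(1+s)^2}\right)^{d/2}e^{-2\beta s/(1+s)}\;.
$$
At $s=(1-t)/(1+t)$ this equals $(1-t^2)^{d/2}e^{-(1-t)\beta}$.

Finally, let $\sigma$ have finitely many atoms $x_j$, with masses $\sigma_j$. Take keys $\beta x_j$, weights $\sigma_je^{-\beta|x_j|^2/2}$ and cues $x_j$. With $U_j=\sum_l\sigma_le^{-\beta|x_j-x_l|^2/2}$, the left side of~(\ref{shtarkov}) is $\sum_j\sigma_j/U_j$. By Jensen's inequality this is at least $1/\sum_j\sigma_jU_j$, the reciprocal of the energy of $\sigma$. Such measures are weakly dense, and the energy is weakly continuous. \qed
\end{proof}

\begin{remark}
The midpoint substitution is Minty's~\cite{Minty62}; Carlier et al.~\cite{Carlier23} use it for entropic optimal transport. Energy bounds from positive definiteness are classical, and Cohn and de Courcy-Ireland~\cite{Cohn18} show that random lattices asymptotically minimize the energy of wide Gaussians in high dimension. Theorem~\ref{exact} reduces arbitrary keys, cues and biases to such an energy with no loss. In the language of prediction, $-\log{\cal E}(d,\beta)$ is the largest one-round minimax regret of an exponential family with parameters in the unit ball and statistics of norm at most $\beta$.
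\end{remark}

We turn to noise, beginning with noise that is orthogonal to the key of the cued slot. For the rest of this subsection put
$$
n=d-3\;,\qquad\tau=t_n(\beta)\;,\qquad\mbox{so that}\quad\beta=\frac{n\tau}{1-\tau^2}\;.
$$

\begin{lemma}
\label{lift}
Fix a memory and a number $r$ with $\tau<r\le1$. For each slot $j$, let $W_j$ be a two-dimensional subspace containing $k_j$, and let $\zeta_j\in W_j$ be a unit vector. Let $C_j$ be the law of $r\zeta_j+\sqrt{1-r^2}\,u$, where $u$ is a uniform unit vector in $W_j^\perp$. Then
$$
\sum_j\int p_y(j)\,C_j(dy)\le\left(1-\frac{\tau^2}{r^2}\right)^{-3/2}e^{\beta r-\Psi_n(\beta)}\;.
$$
\end{lemma}
\begin{proof}
Put $t=\tau/r$ and $\gamma=nt/(1-t^2)$. Since $t\ge\tau$, we have $\gamma r=n\tau/(1-t^2)\ge\beta$. Build a new memory whose slots are the pairs $(j,y)$, with $y$ in the support of $C_j$. It has the measure $w_jC_j(dy)$ and the keys
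$$
\tilde k_{j,y}=\gamma y+D_j\;,\qquad D_j=k_j-\beta\zeta_j\;.
$$

{\em The new keys have norm at most $\gamma$.} The condition $|\beta\zeta_j+D_j|\le\beta$ says that $\ip{\zeta_j}{D_j}\le-|D_j|^2/(2\beta)$. Since $|y|=1$ and $D_j\in W_j$,
$$
|\tilde k_{j,y}|^2=\gamma^2+2\gamma r\ip{\zeta_j}{D_j}+|D_j|^2\le\gamma^2-\left(\frac{\gamma r}\beta-1\right)|D_j|^2\le\gamma^2\;.
$$

{\em The new normalizer is controlled by the old one.} Let $q$ be a unit vector and $s_j=\ip{q}{\zeta_j}$. The projection of $q$ on $W_j^\perp$ has length at most $\sqrt{1-s_j^2}$, and $W_j^\perp$ has dimension $n+1$. Lemma~\ref{sphere}(a) gives
$$
\tilde Z(q)=\sum_jw_je^{\ip{q}{k_j}}e^{-\beta s_j}\int e^{\gamma\ip{q}{y}}C_j(dy)\le\sum_jw_je^{\ip{q}{k_j}}e^{G(s_j)}\;,
$$
where
$$
G(s)=(\gamma r-\beta)s+\Psi_n\left(\gamma\sqrt{(1-r^2)(1-s^2)}\right).
$$
By Lemma~\ref{sphere}(b), $G$ is concave on $[-1,1]$. We claim that its maximum is at $s=\tau$. Set
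$$
x=\gamma\sqrt{(1-r^2)(1-\tau^2)}\;,\qquad z=t\sqrt{\frac{1-r^2}{1-\tau^2}}\;.
$$
Using $\tau=tr$, we find $1-z^2=(1-t^2)/(1-\tau^2)$ and $nz/(1-z^2)=x$. Thus $z=t_n(x)$. Also $\gamma(1-z^2)/n=t/(1-\tau^2)$, so
$$
G'(\tau)=\gamma r-\beta-\frac{1-z^2}{n}\,\gamma^2(1-r^2)\tau=\gamma r(1-z^2)-\beta=0\;.
$$
This proves the claim. Since $xz=\gamma t(1-r^2)$, the maximum is
\begin{equation}
\label{Gmax}
G(\tau)=\gamma t-\beta\tau+\frac n2\log\frac{1-t^2}{1-\tau^2}=\gamma t+\frac n2\log(1-t^2)-\Psi_n(\beta)\;.
\end{equation}
We conclude that $\tilde Z(q)\le e^{G(\tau)}Z(q)$ for every unit vector $q$.

{\em Apply the noiseless bound.} Cue the slot $(j,y)$ with $y$ itself. Its logit is $\ip{y}{\tilde k_{j,y}}=\gamma-\beta r+\ip{y}{k_j}$. Theorem~\ref{exact}, with $\gamma$ in place of $\beta$, gives
$$
e^{\gamma-\beta r-G(\tau)}\sum_j\int p_y(j)\,C_j(dy)\le\sum_j\int\frac{e^{\ip{y}{\tilde k_{j,y}}}}{\tilde Z(y)}\,w_jC_j(dy)\le\frac{e^{(1-t)\gamma}}{(1-t^2)^{d/2}}\;.
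$$
Substituting~(\ref{Gmax}) and $d=n+3$ completes the proof. \qed
\end{proof}

The noise of a real cue need not be orthogonal to the key. A memory with many slots per pattern could exploit this by devoting a slot to each direction of the noise. Conditioning on one coordinate of the noise shows that little is gained.

\begin{theorem}
\label{noisy}
If $\tau<m$, then every memory at inverse temperature $\beta$ satisfies
$$
\eta\le\left(1-\frac\tau m\right)^{-2}e^{\beta m-\Psi_{d-3}(\beta)}\;.
$$
\end{theorem}
\begin{proof}
For each slot $j$ let $\xi_j$ maximize $P_\xi(j)$, so that $\eta=\sum_jP_{\xi_j}(j)$ by~(\ref{eta}). Choose a unit vector $b_j\perp\xi_j$ such that $W_j={\rm span}(\xi_j,b_j)$ contains $k_j$. A cue for $\xi_j$ can be written as
$$
q=m\xi_j+\sqrt{1-m^2}\,a\,b_j+\sqrt{(1-m^2)(1-a^2)}\,u\;.
$$
Here $a$ is a coordinate of a uniform unit vector in $\mathbb{R}^{d-1}$, and $u$ is an independent uniform unit vector in $W_j^\perp$. The law of $a$ is the same for every $j$. Given $a$, the cue has a law $C_j$ as in Lemma~\ref{lift}, with
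$$
r=\sqrt{m^2+(1-m^2)a^2}\;,\qquad m\le r\le m+\frac{(1-m^2)a^2}{2m}\;.
$$
This $r$ does not depend on $j$ either. Apply Lemma~\ref{lift} for each value of $a$ and average:
$$
\eta\le\left(1-\frac{\tau^2}{m^2}\right)^{-3/2}e^{\beta m-\Psi_n(\beta)}\;\E\exp\left(\frac{\beta(1-m^2)a^2}{2m}\right).
$$
The moments $\E\,a^{2l}=(2l-1)!!/\prod_{i=0}^{l-1}(d-1+2i)$ are at most those of a centered Gaussian of variance $1/(d-1)$. The last expectation is therefore at most $(1-c)^{-1/2}$, where
$$
c=\frac{\beta(1-m^2)}{m(d-1)}\le\frac{\tau(1-m^2)}{m(1-\tau^2)}\le\frac\tau m\;.
$$
It remains to use $1-\tau^2/m^2\ge1-\tau/m$. \qed
\end{proof}

\subsection{Storage Capacity}

Let $\lambda_c=m/(1-m^2)$, with $\lambda_c=\infty$ for $m=1$. Define
$$
\alpha(\lambda,m)=\begin{cases}\lambda m-\psi(\lambda)&\mbox{if }\lambda\le\lambda_c\;,\\[2pt]-\frac12\log(1-m^2)&\mbox{if }\lambda\ge\lambda_c\;.\end{cases}
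$$
The two expressions agree at $\lambda_c$, because $t_1(\lambda_c)=m$.

\begin{theorem}
\label{capacity}
Fix $\lambda>0$, $m\in(0,1]$ and $\delta\in(0,1)$. Let $\beta=\lambda d$ and $\alpha=\alpha(\lambda,m)$. As $d\to\infty$,
$$
N^*=\begin{cases}\Theta\left(e^{\alpha d}\right)&\mbox{if }\lambda<\lambda_c\;,\\[2pt]\Theta\left(\sqrt d\,e^{\alpha d}\right)&\mbox{if }\lambda>\lambda_c\;.\end{cases}
$$
If $\lambda=\lambda_c$, then $N^*$ is $\Omega(e^{\alpha d})$ and $O(\sqrt d\,e^{\alpha d})$. The constants depend only on $\lambda$, $m$ and $\delta$. All the lower bounds are attained by Hopfield networks.
\end{theorem}
\begin{proof}
For $\lambda\le\lambda_c$, the lower bound follows from~(\ref{Mhot}) and Lemma~\ref{sphere}(c). For $\lambda>\lambda_c$ it follows from~(\ref{Mcold}), since $\beta_0=\Theta(d)$ and $\beta_0/\beta\to\lambda_c/\lambda<1$.

By Lemma~\ref{count}, the upper bounds reduce to bounds on $\eta$. If $\lambda<\lambda_c$, then $\tau\to t_1(\lambda)<m$, so Theorem~\ref{noisy} and Lemma~\ref{sphere}(c) give $\eta=O(e^{\alpha d})$. If $\lambda\ge\lambda_c$, then Lemma~\ref{uniform} gives $\eta=O(\sqrt d\,e^{\alpha d})$. \qed
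\end{proof}

For comparison, the dimension-free bounds of~\cite{LAK26,Chen26} have exponent $\lambda$, and the volume bound has exponent $-\frac12\log(1-m^2)$. Both are strictly larger than $\alpha$ whenever $\lambda<\lambda_c$. At $\lambda=1$ and $m=0.9$ they are $1$ and $0.830$, while $\alpha=0.523$. For exact cues and large $\lambda$ we get $\alpha=\frac12\log(e\lambda)+o(1)$. The capacity thus behaves like $(e\beta/d)^{d/2}$, which has the power of $\beta$ found in~\cite{Sui26} and an explicit dependence on the dimension. The converse is also strong: by Lemma~\ref{count}, at any rate above $\alpha$ the average probability of recall is exponentially small.

\begin{remark}
The same bounds apply to a softmax classifier with $N$ classes, whose features are the cues. Let $\lambda<\lambda_c$. Uniformly in $N$, the smallest possible cross-entropy $\frac1N\sum_i\E[-\log p_q(J_i)]$ is $\log(1+Ne^{-\alpha d})+O(1)$. Indeed, by Jensen's inequality it is always at least $\max\{0,\log(N/\eta)\}$, and for the Hopfield network on random patterns its mean is at most $\log(1+Ne^{\Psi_{d-1}(\beta)-\beta m})$.
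\end{remark}

One may ask for recall from {\em every} cue near a pattern. For $\delta<1/2$ the neighborhoods of the patterns must then be disjoint. As long as random patterns meet this packing constraint, the stronger requirement costs only a constant factor.

\begin{theorem}
\label{worst}
In the setting of Theorem~\ref{capacity}, suppose that $\theta<\pi/4$ and $\alpha<-\log\sin2\theta$. Then there are Hopfield networks with $\Theta(e^{\alpha d})$ patterns such that $p_q(i)\ge1-\delta$ for every $i$ and every $q$ in
$$
K_i=\{q:|q|\le1,\ \ip{q}{\xi_i}\ge m\}\;.
$$
No memory has this property for a number of patterns of larger order.
\end{theorem}
\begin{proof}
The hypothesis implies $\lambda<\lambda_c$, since $\sin2\theta\ge\sin\theta$. The last assertion thus follows from Theorem~\ref{capacity}.

Choose $\theta'>\theta$ with $\theta+\theta'<\pi/2$ and $\alpha<-\log\sin(\theta+\theta')$, and put $m'=\cos\theta'$. Let $M_0=e^{\beta m-\Psi_{d-1}(\beta)}=\Theta(e^{\alpha d})$ and $N=\lfloor\delta M_0/12\rfloor$. Draw $2N$ independent uniform patterns. Call a pattern {\em isolated} if no other lies within angle $\theta+\theta'$ of it. A given pattern fails to be isolated with probability at most $\pi N\kappa_d\sin^{d-2}(\theta+\theta')=o(1)$. With probability tending to one, at least $N$ patterns are isolated.

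For $|q|\le1$ define
$$
X(q)=\sum_{l=1}^{2N}\min\left\{1,e^{\beta(\ip{q}{\xi_l}-m')}\right\}.
$$
The terms are independent and lie in $[0,1]$, where $e^x\le1+2x$. Hence $\Pr(X(q)\ge2\E X(q)+\ell)\le e^{-\ell}$. Lemma~\ref{sphere}(a) gives $\E X(q)\le2Ne^{\beta(m-m')}/M_0$. The unit ball has a $(1/\beta)$-net of at most $(1+2\beta)^d$ points, and moving $q$ by $1/\beta$ changes $X(q)$ by a factor of at most $e$. Take $\ell=d+d\log(1+2\beta)$. With probability at least $1-e^{-d}$,
$$
X(q)\le e\left(\frac{4N}{M_0}\,e^{\beta(m-m')}+\ell\right)\qquad\mbox{for all }|q|\le1\;.
$$

Fix a draw with both properties and keep $N$ isolated patterns. A vector $q\in K_i$ is within angle $\theta$ of $\xi_i$, so $\ip{q}{\xi_l}\le m'$ for all $l\ne i$. Therefore
$$
1-p_q(i)\le e^{-\beta(m-m')}X(q)\le\frac{4eN}{M_0}+e\ell\,e^{-\beta(m-m')}\le\frac e3\,\delta+o(1)\;,
$$
which is below $\delta$ for large $d$. \qed
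\end{proof}

Finally, consider the fixed points of the Hopfield update $q\mapsto\sum_ip_q(i)\xi_i$. Let $N_{\rm fix}$ be the largest number of patterns in a Hopfield network for which each $i$ has a fixed point $q$ with $p_q(i)\ge1-\delta$.

\begin{corollary}
For all $\lambda>0$ and $\delta\in(0,1)$, with $\beta=\lambda d$,
$$
\lim_{d\to\infty}\frac1d\log N_{\rm fix}=\lambda-\psi(\lambda)\;.
$$
\end{corollary}
\begin{proof}
Fixed points lie in the unit ball. Theorem~\ref{exact} with $t=t_1(\lambda)$ gives $(1-\delta)N_{\rm fix}\le e^{d(\lambda-\psi(\lambda))}$.

For the lower bound, take $m<1$ close enough to $1$ that Theorem~\ref{worst} applies. Use it with $\delta'=\min\{\delta,(1-m)/2\}$. On $K_i$ the output has overlap at least $1-2\delta'\ge m$ with $\xi_i$, so the update maps $K_i$ into itself. This set is compact and convex, and it contains a fixed point by Brouwer's theorem. The lower limit is thus at least $\lambda m-\psi(\lambda)$. Now let $m\to1$. \qed
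\end{proof}

\section{Discussion and Future Work}

We have determined how many patterns a softmax memory can recall in one step. There are two phases. Below $\lambda_c$ the capacity is limited by the temperature, and above $\lambda_c$ it is limited by the noise in the cue. In both phases, random patterns with some removed are optimal up to a constant factor, and the answer does not depend on the rate of optimal spherical codes. Learning can still help when the given patterns are clustered or anisotropic. At a given dimension, key norm and noise level, it cannot raise the exponent above that of uniformly random patterns.

Our notion of recall requires a constant share of the attention to fall on the slots of the right pattern. We do not count fixed points that mix many patterns. Theorem~\ref{exact} applies after any number of updates that keep the state in the unit ball, but Theorem~\ref{noisy} concerns a single update. We do not know whether structured patterns and repeated updates can exceed $\alpha(\lambda,m)$ when $m<1$ and $\lambda<\lambda_c$.

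Two other questions remain. One is the factor $\sqrt d$ at the critical temperature. The other is the capacity against worst-case cues outside the range of Theorem~\ref{worst}. As $\lambda$ grows, that problem turns into the packing of spherical caps, and it would be interesting to know at which temperature packing first becomes the binding constraint.

\end{document}
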